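# Exact learning curves of boosting for regression and classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting adds one weak learner per iteration, yet it overfits much more slowly than a model that gains one parameter per iteration. This paper determines how slowly. Let $V(k)$ be the largest number of points on which convex combinations of weak learners realize every labeling with margin $k^{-1/2}$. We assume that $V$ grows regularly and that the Bayes predictor is bounded, and we treat smooth convex losses, including the $L_2$, logistic and exponential losses.

After $k$ iterations on $m$ samples, the worst-case excess risk of re-scale boosting over targets of $\ell^1$ norm at most $B$ has exact order $\min\{1,B^2/k+V(k)/m\}$. The second term also governs individual problems. For halfspaces in $\mathbf R^d$ we have $V(k)\asymp k^{d/(d+1)}$, and for stumps $V(k)\asymp k^{1/2}$. For these learners and every noisy distribution with a density on a bounded domain, once the bias is negligible, the test error lies above the Bayes risk and the training error lies below it, each by order exactly $V(k)/m$. The same holds for AdaBoost, logistic boosting and $L_2$ boosting with any learning rate $\nu$, with $k$ replaced by $\nu k$.

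## I. Introduction

Regression and classification are usually carried out by minimizing an empirical loss, and the accuracy of the fit depends on how many parameters have effectively been spent. Boosting [10], [11] performs this minimization one weak learner at a time. Its test error is known to deteriorate slowly, but how to count its degrees of freedom has been disputed even for the $L_2$ loss [6].

The trade-off between bias and variance is well understood when the weak learner is a linear smoother or a kernel [7], [24]. Exact asymptotics are also available in particular high-dimensional models [15], [21]. For weak learners selected greedily from a general dictionary, the classical results are consistency theorems and upper bounds [3], [4], [26]. Faster rates are known for exact minimizers of $\ell^1$-penalized risks [5], [12], but these results do not describe the iterates of boosting.

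Lin, Wang and Xu [16] proposed re-scale boosting (RBoosting), which shrinks the current estimator before each linear search. Up to logarithms, their generalization bound is at best $1/k+k/m$. They observed that its second term seems to conflict with resistance to overfitting, and suggested that the true behavior depends on the dictionary. The closest step in that direction is [25]. For the $L_2$ loss and an entropy exponent $\mu<1$, it bounds the second term by $(k^{\mu/2}/m)^{(2-\mu)/(2+\mu)}$. Neither paper gives a lower bound on the generalization error.

The purpose of this paper is to find the learning curve itself, with upper and lower bounds that match up to constants. The answer involves the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran [1], which has been used to study boosting under the weak learning assumption [1], [8]. We show that on noisy data, its value at $\gamma=k^{-1/2}$ counts the degrees of freedom of $k$ iterations.

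There are four contributions. First, we show that boosting and RBoosting implicitly penalize the squared $\ell^1$ norm. Second, we prove an oracle inequality for RBoosting with leading constant one and no logarithmic factor. Third, we show that it is sharp at every iteration. Fourth, we determine the speed of overfitting on a fixed distribution, for ordinary boosting as well as RBoosting.

Section II describes the algorithms, Section III states the results, and Section IV gives examples. Sections V–VIII contain the proofs, and Section IX concludes.

## II. Boosting and re-scale boosting

Let $(X_i,Y_i)$, $i\le m$, be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$. We write $P$ for the expectation over $(X,Y)$, $P_X$ for the law of $X$, $P_m$ for the sample average, and $\mathbf E$ for the expectation over the sample. Given a loss $\phi$, put
$$Q(f)=P\phi(f(X),Y),\qquad Q_m(f)=P_m\phi(f(X),Y).$$
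Primes on $\phi$ denote derivatives in the first argument, and $Q_m'(f,g)=P_m[\phi'(f(X),Y)g(X)]$. We often omit the arguments $X$ and $Y$.

The dictionary $S$ is a nonempty set of $\{\pm1\}$-valued functions with $S=-S$. Let $\|f\|_1$ be the least $R$ such that $f$ lies in $R$ times the uniform closure of the convex hull of $S$. Thus $\|f\|_\infty\le\|f\|_1$. Put
$$\mathcal F=\{f:\|f\|_1<\infty\},\qquad B_f=\max\{1,\|f\|_1\}.$$

**Algorithm 1 (Boosting with learning rate $\nu\in(0,1]$).** Start from $f_0=0$. For $j=1,2,\dots$:

1. Choose $g_j\in S$ maximizing $-Q_m'(f_{j-1},g)$.
2. Choose $\beta_j$ minimizing $q_j(s)=Q_m(f_{j-1}+sg_j)$.
3. Set $f_j=f_{j-1}+\nu\beta_jg_j$.

**Algorithm 2 (RBoosting with shrinkage degrees $\alpha_j$).** Start from $f_0=0$. For $j=1,2,\dots$:

1. Choose $g_j\in S$ maximizing $-Q_m'(f_{j-1},g)$.
2. Choose $\beta_j$ minimizing $q_j(s)=Q_m((1-\alpha_j)f_{j-1}+sg_j)$.
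3. Set $f_j=(1-\alpha_j)f_{j-1}+\beta_jg_j$.

Ties are broken arbitrarily, and measurability is assumed throughout. If $q_j$ has no minimizer, any $\beta_j$ with $q_j(\beta_j)\le\min_{|s|\le1}q_j(s)$ may be used. With the exponential loss and $\nu=1$, Algorithm 1 is AdaBoost.

In Algorithm 2 we put $T_j=1/\alpha_j$ and require
$$4/3\le T_1\le2,\qquad 0\le T_{j+1}-T_j\le1/2.\tag{1}$$
This includes the choice $\alpha_j=3/(j+3)$ of [16]. The *effective time* after $k$ iterations is
$$T=\nu k\ \text{ for Algorithm 1},\qquad T=T_k\ \text{ for Algorithm 2}.$$
For Algorithm 1 we always assume $T\ge2$.

## III. Theoretical behaviors of boosting and RBoosting

For $t\ge1$, let $V(t)$ be the largest $N$ for which there are points $x_1,\dots,x_N$ such that every $\sigma\in\{\pm1\}^N$ equals $(u(x_i))_{i\le N}$ for some $u$ with $\|u\|_1\le\sqrt t$. By a separation argument it suffices to require $\sigma_iu(x_i)\ge1$. Hence $V(t)$ is the $\gamma$-VC dimension [1] at $\gamma=t^{-1/2}$.

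**Assumption 1.** There is a nondecreasing finite function $D\ge V$, together with constants $C_0$ and $0<\theta_1\le\theta_2<1$, such that
$$C_0^{-1}\lambda^{\theta_1}D(t)\le D(\lambda t)\le C_0\lambda^{\theta_2}D(t)\qquad(\lambda,t\ge1).$$

Every dictionary of finite VC dimension has such a majorant [1]. We call $D$ *tight* if $V(t)\ge cD(t)$ for all $t\ge1$. For $t<1$ we put $D(t)=D(1)$.

**Assumption 2.** The set $\mathcal Y\subset\mathbf R$ is compact, and $\phi,\phi',\phi''$ are continuous on $\mathbf R\times\mathcal Y$, with
$$\phi\ge0,\qquad\phi''>0,\qquad|\phi'|+\phi''\le L(1+\phi).$$
There are $y_\pm\in\mathcal Y$ with $\phi'(0,y_+)<0<\phi'(0,y_-)$.

**Assumption 3.** The conditional risk $\Phi_x(s)=P[\phi(s,Y)\mid X=x]$ is minimized at a point $f^*(x)\in[-M,M]$, where $M\ge1$.

Assumption 2 holds for the $L_2$ loss with $\mathcal Y=[-1,1]$, and for the logistic and exponential losses with $\mathcal Y=\{\pm1\}$. Assumption 3 is automatic in the first case. In the other two it says that the class probabilities stay away from zero and one. We do not assume $f^*\in\mathcal F$.

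Let $\mathcal E(f)=Q(f)-Q(f^*)$, and let $\pi$ denote truncation to $[-M-1,M+1]$. The three assumptions are in force from now on. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\phi$, $M$ and the constants in the stated hypotheses. They never depend on $m$, $k$, $\nu$ or the schedule (1).

The first theorem concerns numerical convergence.

**Theorem 1.** (a) For every sample and every $h\in\mathcal F$, RBoosting satisfies
$$Q_m(f_k)-Q_m(h)\le CB_h^2/T.$$

(b) There is $c_0>0$ with the following property. If $D(T)\le c_0m$, then on an event $\Omega$ of probability at least $1-e^{-cm}$, both algorithms satisfy, for all $h,h'\in\mathcal F$,
$$Q_m(f_k)+c\|f_k\|_1^2/T\le Q_m(h)+C(B_h^2/T)^\kappa,\tag{2}$$
$$Q_m(f_k)\le(1-c)Q_m(h)+cQ_m(h')+C(B_h^2/T)^\kappa+CB_{h'}^2/T.\tag{3}$$
Here $c<1$. For RBoosting $\kappa=1$, and for boosting $\kappa\in(0,1)$ is a constant.

Part (a) uses only Assumption 2. Unlike [16, Theorem 1], it has no logarithm and needs no localization of the dictionary. Unlike [22], it needs no bounded level set. The smaller exponent for boosting is in line with the slow convergence of matching pursuit [13].

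We turn to generalization.

**Theorem 2.** For every $h\in\mathcal F$ with $|h|\le M$ almost everywhere, RBoosting satisfies
$$\mathbf E\,Q(\pi f_k)\le Q(h)+C\left(\frac{B_h^2}{T}+\frac{D(T)}m\right).$$

Since $Q(h)$ has coefficient one, the bound remains informative when $f^*$ is far from $\mathcal F$. The next theorem shows that it gives the true worst-case curve. For $B\ge1$, let $\mathcal P_B$ consist of the distributions satisfying Assumption 3 for which $f^*$ agrees almost everywhere with some $h$ with $\|h\|_1\le B$.

**Theorem 3.** Suppose that $D$ is tight. Uniformly in $k$, $m$ and $B$, RBoosting satisfies
$$\sup_{\mathcal P_B}\mathbf E\,\mathcal E(\pi f_k)\asymp\min\left\{1,\ \frac{B^2}T+\frac{D(T)}m\right\}.$$
If $T_k\to\infty$, then at the first $k$ with $B^2/T_k\le D(T_k)/m$, this is within a constant factor of the minimax risk over all estimators.

A worst-case bound leaves open whether boosting overfits more slowly on a given problem. To exclude this, we need two conditions.

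A distribution is *noisy* if $P[\phi'(f^*(X),Y)^2\mid X]\ge c$. This is automatic for the logistic and exponential losses. For the $L_2$ loss it is a lower bound on the conditional variance.

The marginal $P_X$ is *rich* if, for all large $t$, there are $N\asymp D(t)$ functions $\psi_1,\dots,\psi_N$ with disjoint supports such that
$$|\psi_i|\le1,\qquad P\psi_i^2\ge\frac cN,\qquad\Big\|\sum_i\sigma_i\psi_i\Big\|_1\le C\sqrt t\quad\text{for all }\sigma\in\{\pm1\}^N.\tag{4}$$
Section IV shows that for stumps and halfspaces, every density on a bounded domain is rich.

**Theorem 4.** Fix a noisy distribution with rich marginal. For either algorithm, put
$$v=\frac{D(T)}m,\qquad a=\inf_{h\in\mathcal F}\big\{\mathcal E(h)+(B_h^2/T)^\kappa\big\}.$$
There is $c_1>0$ such that, whenever $v\le c_1$,
$$cv-Ca\le\mathbf E\,Q(\pi f_k)-Q(f^*)\le C(v+a),$$
$$cv-Ca\le Q(f^*)-\mathbf E\,Q_m(f_k)\le C(v+a).$$

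Thus, once $a$ is a small fraction of $v$, the test and training errors move away from the Bayes risk in opposite directions at the rate $D(T)/m$. Least squares with $D(T)$ parameters behaves in the same way.

**Corollary 1.** Let $S$ consist of the halfspaces on a ball in $\mathbf R^d$, and put $\theta=d/(d+1)$. Fix a noisy distribution such that $P_X$ has a density and $f^*\in\mathcal F$. For every learning rate $\nu$, Algorithm 1 satisfies
$$\mathbf E\,\mathcal E(\pi f_k)\asymp\frac{(\nu k)^{\theta}}m\qquad\text{whenever}\quad Cm^{1/(\theta+\kappa)}\le\nu k\le cm^{1/\theta}.$$
For stumps the same holds with $\theta=1/2$. The constants may depend on the distribution.

This follows from Theorem 4 with $h=f^*$ and the examples below.

For RBoosting we can also determine the descending part of an individual curve. Say that $f^*$ has *order* $r\in(0,1)$ if, for $t\ge1$,
$$\inf_{h\in\mathcal F}\{\mathcal E(h)+B_h^2/t\}\asymp\inf_{h\in\mathcal F}\{\mathcal E(\pi h)+B_h^2/t\}\asymp t^{-r}.$$

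**Corollary 2.** In the setting of Theorem 4, suppose that $f^*$ has order $r$. Whenever $D(T)\le cm$, RBoosting satisfies
$$\mathbf E\,\mathcal E(\pi f_k)\asymp T^{-r}+D(T)/m.$$

## IV. Examples

### A. Standard dictionaries

The table lists $D$ up to constants, and the best rate in Theorem 2 for fixed $h$.

| Dictionary | $D(t)$ | Tight | Rate |
|---|---|---|---|
| Stumps in $\mathbf R^d$ | $t^{1/2}$ | yes | $m^{-2/3}$ |
| Halfspaces in $\mathbf R^d$ | $t^{d/(d+1)}$ | yes | $m^{-(d+1)/(2d+1)}$ |
| Trees of bounded size in $\mathbf R^d$ | $t^{1/2}\log^{d-1/2}(et)$ | up to the logarithm | $m^{-2/3}\log^{(2d-1)/3}m$ |
| VC dimension $q\ge2$ | $t^{q/(q+1)}$ | not always | $m^{-(q+1)/(2q+1)}$ |

The estimates of $V$ in the first, second and fourth rows are from [1]. For the third, Nikolov [19] showed that any $N$ points have a sign vector whose sum over every axis-parallel box is $O(\log^{d-1/2}N)$. Pairing this vector with a function that interpolates it gives $N\le C\sqrt t\log^{d-1/2}N$.

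For stumps, with the constants included, $P_X$ is rich as soon as one coordinate has a continuous law. Take the indicators of $\lfloor\sqrt t\rfloor$ intervals of equal probability in that coordinate.

For halfspaces, let $P_X$ have a density on the unit ball. The density exceeds some $c>0$ on a set of positive measure. For large $n$, this set covers at least half of each of $N\asymp n^d$ cubes of the grid of mesh $1/n$. On each such cube place a scaled copy $\psi_i$ of a fixed smooth bump with values in $[0,1]$, equal to one on three quarters of the cube. Then $P\psi_i^2\ge c/N$.

We bound a signed sum $u$ of these bumps by the Radon transform argument of [17]. Fourier inversion in polar coordinates gives
$$u(x)=\int_{\mathbf S^{d-1}}u_\omega(\omega\cdot x)\,d\omega,\qquad u_\omega(s)=c_d\int_{\mathbf R}\hat u(r\omega)|r|^{d-1}e^{irs}\,dr.$$
A ridge function $F(\omega\cdot x)$ on the ball has $\|\cdot\|_1$ norm at most $C(\|F\|_\infty+\int_{-1}^1|F'|)\le C\|F\|_{H^1(\mathbf R)}$. By Cauchy–Schwarz and Plancherel,
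$$\|u\|_1^2\le C\int|\hat u(\zeta)|^2(1+|\zeta|)^{d+1}d\zeta\le C\|u\|_{L^2}\|u\|_{H^{d+1}}\le Cn^{d+1}.$$
Taking $n=\lfloor t^{1/(d+1)}\rfloor$ proves (4).

### B. Targets of order $r$

Let $P_X$ be rich. For large $j$, let $u_j$ be the sum in (4) at $t=4^j$, with $N_j$ terms and independent uniform signs. Choose the constant in
$$f^*=c\sum_j2^{-jr}u_j$$
so that $|f^*|\le M$. We claim that $f^*$ almost surely has order $r$.

The $j$th partial sum has uniform error $O(2^{-jr})$ and norm $O(2^{j(1-r)})$. This gives the upper bounds.

For the lower bounds, suppose that $\mathcal E(\pi h)+B_h^2/4^j\le\eta4^{-jr}$. Then $2^{jr}\pi h$ is within $C\sqrt\eta$ of $2^{jr}f^*$ in $L^2(P_X)$. By Lemma 1 below, for large $j$ all such functions lie in a fixed family of $\exp(C\eta^{\theta_1/2}N_j)$ balls of radius $\eta^{1/4}$.

Condition on the other levels. For small $\eta$, the function $2^{jr}f^*$ can be within $C\eta^{1/4}$ of a given center only if three quarters of the signs of $u_j$ match a fixed pattern. This has probability at most $e^{-N_j/8}$. A union bound and the Borel–Cantelli lemma prove the claim, since $\mathcal E(\pi h)\le\mathcal E(h)$ and both infima are positive and monotone in $t$.

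## V. Proof of Theorem 1

We need four lemmas. Let $\operatorname{fat}(G,s)$ be the largest number of points $x_i$, with levels $l_i$, on which the class $G$ realizes every pattern of the alternatives $g(x_i)\le l_i$ and $g(x_i)\ge l_i+s$. We use two results of Rudelson and Vershynin [20, Theorems 1.3 and 4.4], in which $\mathcal N$ denotes the covering number.

- **(RV1)** If $\operatorname{fat}(G,As)\le\frac12\operatorname{fat}(G,s)$ for some $A>1$ and all $s>0$, then $\log\mathcal N(G,s,L^2(\rho))\le C_A\operatorname{fat}(G,cs)$ for every probability measure $\rho$.
- **(RV2)** If $G$ is bounded by one on a set of $n$ points, then $\log\mathcal N(G,s,\ell^\infty)\le C_s\,q\log^2(2n/q)$ for $0<s<1/2$, where $q=\max\{1,\operatorname{fat}(G,cs)\}$.

**Lemma 1.** For every probability measure $\rho$, the set $\{f:\|f\|_1\le R\}$ is covered by $\exp(CD(R^2/s^2))$ balls of radius $s$ in $L^2(\rho)$.

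*Proof.* By scaling take $R=1$, and call the set $G$. If $f_\sigma\in G$ realizes the pattern $\sigma$ at scale $s$, then $(f_\sigma-f_{-\sigma})/2\in G$ has margin $s/2$. Hence $\operatorname{fat}(G,s)\le D(4/s^2)$.

Enlarge the domain by countably many points, at which the functions take arbitrary values in intervals $[-r_n,r_n]\subset[-1,1]$. Choose these so that $\#\{n:r_n\ge t^{-1/2}\}\asymp D(t)$ for $t\ge1$. The enlarged class has dimension of order $D(4/s^2)$ for $s\le2$, and zero for $s>2$. By Assumption 1, (RV1) applies to it, and a cover of it yields a cover of $G$. ∎

Below, $Z(x)$ denotes a nonnegative random variable, not depending on $f$, with mean at most $Cx$. The next lemma is a penalized form of the offset Rademacher bound [14].

**Lemma 2.** Let $\psi(s,x,y)$ be bounded and $1$-Lipschitz in $s$, and write $\psi_f=\psi(f(X),X,Y)$. For $\lambda>0$ and $t\ge1$, simultaneously for all $f\in\mathcal F$,
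$$|(P-P_m)\psi_f|\le\lambda\left((P+P_m)\psi_f^2+\frac{\|f\|_1^2}t\right)+Z\!\left(\frac{D(t)}{\lambda m}\right).\tag{5}$$
If $|\psi|\le b$, then also
$$\max\{P\psi_f^2,P_m\psi_f^2\}\le2\min\{P\psi_f^2,P_m\psi_f^2\}+\frac{2\|f\|_1^2}t+Z\!\left(\frac{b^2D(t)}m\right).\tag{6}$$

*Proof.* Put $r(f)^2=P_m\psi_f^2+\|f\|_1^2/t$. Introduce a second sample and swap corresponding points at random. The quadratic term is invariant under swaps, so it suffices to bound
$$\mathbf E\sup_f\Big(\frac1m\sum_i\varepsilon_i\psi_f(X_i,Y_i)-\frac\lambda2r(f)^2\Big)_+,$$
where the $\varepsilon_i$ are independent uniform signs.

Condition on the sample. Let $W_r$ be the largest absolute value of the signed average over $r(f)\le r$. The corresponding functions $\psi_f$ lie in a ball of radius $r$ in $L^2(P_m)$. By Lemma 1, their entropy at scale $\eta r$ is at most $C\eta^{-2\theta_2}D(t)$. Since $\theta_2<1$, Dudley's chaining bound gives
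$$(\mathbf EW_r^3)^{1/3}\le C\lambda r_0r,\qquad r_0=\lambda^{-1}\sqrt{D(t)/m}.$$
With $r_j=2^jr_0$, the supremum is at most $W_{r_0}+\sum_{j\ge1}(W_{r_j}-\lambda r_j^2/8)_+$. Since $(W-x)_+\le W^3/x^2$, its mean is at most $C\lambda r_0^2\sum_{j\ge0}2^{-j}$. This proves (5).

For (6), apply (5) to $\psi^2/(2b)$ with $\lambda=2/(3b)$, and use $\psi^4\le b^2\psi^2$. ∎

Put $\phi_0=\max_y\phi(0,y)$ and $K=3+3\max\{\phi(s,y):|s|\le M+1,\ y\in\mathcal Y\}$.

**Lemma 3.** There are constants $H$ and $M_1\ge M+1$ such that the bounded Lipschitz function $\bar\phi=\min\{\phi,H\}$ equals $\phi$ for $|s|\le M_1$, and
$$P[\bar\phi(s,Y)\mid X]\ge K\qquad\text{for }|s|\ge M_1.$$
Consequently $Q(\pi f)\le P\bar\phi(f)$ for every $f$.

*Proof.* We have $\Phi_x'(M+1)\ge c$, while $\phi'(M+1,\cdot)$ is bounded. Hence $\phi'(M+1,Y)\ge c/2$ with conditional probability at least some constant $p>0$. For such $Y$, convexity gives $\phi(s,Y)\ge c(s-M-1)/2$, which exceeds $K/p$ for $s\ge M_1$ if $M_1$ is large. Negative $s$ is treated in the same way. Choose $H$ larger than $K/p$ and than the maximum of $\phi$ for $|s|\le M_1$. The Lipschitz property follows from $|\phi'|\le L(1+\phi)$. The last assertion holds because $\Phi_x(\pi s)\le\min\{\Phi_x(s),K\}$. ∎

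We record two elementary facts. By convexity and induction, $Q_m(f_j)\le q_j(0)\le Q_m(0)\le\phi_0$ for both algorithms. Also, Assumption 2 gives $1+\phi(s+u)\le e^{L|u|}(1+\phi(s))$, and so
$$Q_m(f+u)\le Q_m(f)+Q_m'(f,u)+C\|u\|_\infty^2(1+Q_m(f))\quad\text{if }\|u\|_\infty\le8.\tag{7}$$

**Lemma 4.** If $D(T)\le c_0m$, there are constants $\mu>0$ and $s_0\ge1$, and an event $\Omega$ of probability at least $1-e^{-cm}$, on which the following holds for all $j\le k$. The linear search has a minimizer with $|\beta_j|\le s_0$, we have $2\mu\le q_j''\le C$ on $[-s_0,s_0]$, and
$$\mu\|f_j\|_1^2\le T\big(Q_m(0)-Q_m(f_j)\big).\tag{8}$$

*Proof.* Put
$$s_0=2M_1+2,\qquad\mu=\tfrac13\min\{\phi''(s,y):|s|\le2s_0\},\qquad R=\sqrt{\phi_0T/\mu}+s_0+1,$$
$$\chi(s,y)=\bar\phi(s,y)+K\min\{1,(M_1+1-|s|)_+\}.$$
Lemma 3 gives $P\chi(f)\ge K$ for every $f$. Let $\Omega$ be the event that $\sup_{\|f\|_1\le R}(P-P_m)\chi(f)\le1$. By (5) with $t=R^2$ and $\lambda=\sqrt{D(T)/m}$, this supremum has mean at most $C\sqrt{c_0}\le1/2$. The bounded differences inequality gives the probability of $\Omega$.

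On $\Omega$, every $f$ with $\|f\|_1\le R$ and $Q_m(f)\le\phi_0$ satisfies
$$P_m(|f|\le M_1+1)\ge(K-1-\phi_0)/K\ge2/3.\tag{9}$$
Hence any two such functions differ by at most $s_0$ at some sample point.

Assume (8) for $j-1$. Since $|g_j|=1$, the interval $\{s:q_j(s)\le\phi_0\}$ contains zero and no $s$ with $s_0<|s|\le s_0+1$. So it lies in $[-s_0,s_0]$ and contains a minimizer. The lower bound on $q_j''$ follows from (9) at the starting point of the search. The upper bound follows from Assumption 2. In particular,
$$q_j(s)\ge q_j(\beta_j)+\mu(s-\beta_j)^2\qquad(|s|\le s_0).\tag{10}$$

For Algorithm 1, convexity and (10) give
$$Q_m(f_{j-1})-Q_m(f_j)\ge\mu\nu\beta_j^2.\tag{11}$$
Since $\|f_j\|_1^2\le T\nu\sum_{i\le j}\beta_i^2$, this proves (8) for $j$.

For Algorithm 2, let $U_0=0$ and $U_j=(1-\alpha_j)U_{j-1}+\beta_j^2$. By (10) at $s=0$ and convexity, $Q_m(f_j)+\mu U_j\le Q_m(0)$. The weights $p_i=\prod_{i<l\le j}(1-\alpha_l)$ satisfy $\sum_ip_i\le T_j\sum_ip_i\alpha_i\le T_j$. Therefore
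$$\|f_j\|_1^2\le\Big(\sum_ip_i|\beta_i|\Big)^2\le T_jU_j,\tag{12}$$
and (8) follows again. ∎

*Proof of Theorem 1.* We treat the two algorithms in turn. Write $B=B_h$ and $e_j=Q_m(f_j)-Q_m(h)$.

**RBoosting.** Suppose $T_j\ge B$, and put $u=\frac{\alpha_j}{1-\alpha_j}(Bg_j-h)$. Then $\|u\|_\infty\le8\alpha_jB\le8$, and $Q_m'(f_{j-1},u)\le0$ by the choice of $g_j$. Moreover,
$$(1-\alpha_j)f_{j-1}+\alpha_jBg_j=\alpha_jh+(1-\alpha_j)(f_{j-1}+u).$$
Convexity and (7) therefore give
$$q_j(\alpha_jB)\le\alpha_jQ_m(h)+(1-\alpha_j)Q_m(f_{j-1})+C\alpha_j^2B^2.$$
Hence $W_j=e_j$ satisfies
$$W_j\le(1-\alpha_j)W_{j-1}+C_1\alpha_j^2B^2.\tag{13}$$
On $\Omega$, so does $W_j=e_j+\mu U_j/2$, by (10) and $(s-\beta)^2\ge\beta^2/2-s^2$. For either choice, $W_j\le\phi_0$ for all $j$.

We claim that $W_j\le2\max\{\phi_0,C_1\}B^2/T_j$. This is immediate if $j=1$ or $T_j\le B$. Otherwise it follows from (13) by induction, because (1) gives
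$$\frac{1-\alpha_j}{T_{j-1}}\le\frac1{T_j}-\frac1{2T_j^2}.$$
The claim proves (a), and with (12) it proves (2). Averaging (2) for $h$ and $h'$ proves (3).

**Boosting.** Work on $\Omega$. By (8) we may assume $B^2\le T$. Put
$$\gamma_j=-q_j'(0),\qquad b_j=B+\nu\sum_{i\le j}\beta_i.$$
Lemma 4 gives $\beta_j\asymp\gamma_j\ge0$, and convexity gives $e_{j-1}\le\gamma_jb_{j-1}$. Following [9], [18], we compare $e_j$ with $b_j$. By (11), there is a constant $p>0$ such that, if $e_{j-1}>0$,
$$e_j\le e_{j-1}(1-p\nu\beta_j/b_{j-1})\le e_{j-1}(b_{j-1}/b_j)^p.$$
Since $e_j$ is nonincreasing, $e_j\le\phi_0(B/b_j)^p$ for all $j\le k$.

Let $\kappa=p/(2+p)$, $\epsilon=(B^2/T)^\kappa$ and $b^*=\sqrt{T\epsilon}$. Then $b^*\ge B$ and $(B/b^*)^p=\epsilon$. We show that
$$e_k+cb_k^2/T\le C\epsilon,\tag{14}$$
which implies (2).

If $b_k\le b^*$, then $\beta_j\le b^*/T$ for some $j$, and $e_k\le e_{j-1}\le\gamma_jb^*\le C\epsilon$. Otherwise let $J$ be the first index with $b_J>b^*$. Then $b_J\le Cb^*$ and $e_J\le\phi_0\epsilon$, while (11) gives $\mu(b_k-b_J)^2\le T(e_J-e_k)$. In both cases (14) follows.

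For (3), put $\Gamma=Q_m(h)-Q_m(h')$. We must show that $e_k\le-c\Gamma+C\epsilon+CB_{h'}^2/T$. By (14), we may assume that $\Gamma>\epsilon+B_{h'}^2/T$ and $e_k>-\Gamma/2$. Then (14) gives $b_k+B_{h'}\le C\sqrt{T\Gamma}$. For every $j\le k$,
$$\Gamma/2\le Q_m(f_{j-1})-Q_m(h')\le\gamma_j(b_k+B_{h'}),$$
so $\gamma_j^2\ge c\Gamma/T$. By (11), the last $\lfloor k/2\rfloor$ iterations lower the loss by at least $c\Gamma$. Finally, $e_{\lceil k/2\rceil}\le C\epsilon$ by (2) at that iteration. ∎

## VI. Proof of Theorem 2

For a fixed function $h$ with $|h|\le M$, put
$$w_f=\min\{|f-h|,1\},\qquad\ell_f=\bar\phi(f)-\phi(h).$$
Then $|\ell_f|\le Cw_f$. Apply (5) to a multiple of $\ell_f$ with small $\lambda$, and (6) to $w_f$. For every $\eta>0$ we obtain
$$(P-P_m)\ell_f\le\eta\left(\min\{Pw_f^2,P_mw_f^2\}+\frac{\|f\|_1^2}T\right)+C_\eta Z\!\left(\frac{D(T)}m\right).\tag{15}$$

*Proof of Theorem 2.* We may assume $D(T)\le c_0m$, since $Q(\pi f_k)$ is bounded. As in the analysis of the star estimator [2], [14], we compare $f_k$ with a point between $f_k$ and $h$. A related condition was verified for mirror descent in [23].

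On $\Omega$, apply (2) to $h_s=(1-s)h+sf_k$, for which $B_{h_s}^2\le2B_h^2+2s^2\|f_k\|_1^2$. For a small constant $s>0$, the last term is absorbed by the left side, and
$$Q_m(f_k)+c\|f_k\|_1^2/T\le Q_m(h_s)+CB_h^2/T.$$
At each sample point, the Jensen gap $(1-s)\phi(h)+s\phi(h+u)-\phi(h+su)$ is at least $cu^2$ for $|u|\le1$, and its derivative has the sign of $u$. Hence
$$Q_m(h_s)\le(1-s)Q_m(h)+sQ_m(f_k)-cP_mw_{f_k}^2.$$
Since $\bar\phi\le\phi$, the last two displays give
$$P_m\ell_{f_k}+c\big(P_mw_{f_k}^2+\|f_k\|_1^2/T\big)\le CB_h^2/T.$$
Add (15) with $\eta=c$ and use Lemma 3. On $\Omega$,
$$Q(\pi f_k)-Q(h)\le P\ell_{f_k}\le CB_h^2/T+Z(D(T)/m).$$
The complement of $\Omega$ contributes at most $Ce^{-cm}\le C/m$ to the mean. ∎

## VII. Proof of Theorem 3

From now on $w_f$ and $\ell_f$ are defined with $h=f^*$, and $\xi=\phi'(f^*(X),Y)$. The variable $\xi$ is bounded and has conditional mean zero. Strong convexity on bounded intervals and Lemma 3 give
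$$P\ell_f\ge\mathcal E(\pi f)\asymp P(\pi f-f^*)^2\asymp Pw_f^2.\tag{16}$$
Together with (15), this shows that for every $\eta>0$ and all $f\in\mathcal F$,
$$\tfrac12\mathcal E(\pi f)\le Q_m(f)-Q_m(f^*)+\eta\|f\|_1^2/T+C_\eta Z(D(T)/m).\tag{17}$$

**Lemma 5.** Let the distribution be noisy. Let $\psi_1,\dots,\psi_N$ have disjoint supports, with $|\psi_i|\le1$, $P\psi_i^2\ge c/N$ and $N\le Cm$. Put $u=-\sum_i\operatorname{sgn}(P_m\xi\psi_i)\psi_i$, where $\operatorname{sgn}0=1$. For every fixed $h$ with $\mathcal E(h)\le1$ and every $0<\delta\le1$,
$$\mathbf E[Q_m(h)-Q_m(h+\delta u)]\ge c\delta\sqrt{N/m}-C\delta^2-C\mathcal E(h).$$

*Proof.* By (7), the left side is at least
$$\delta\sum_i\mathbf E|P_m\xi\psi_i|-\delta P|\phi'(h)-\xi|-C\delta^2.$$
Let $s_i^2=P\xi^2\psi_i^2\ge c/N$. The second moment of $P_m\xi\psi_i$ is $s_i^2/m$, and its fourth moment is at most $3s_i^4/m^2+Cs_i^2/m^3\le Cs_i^4/m^2$. Hölder's inequality gives $\mathbf E|P_m\xi\psi_i|\ge c/\sqrt{mN}$.

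Where $|h-f^*|\le1$, we have $|\phi'(h)-\xi|\le Cw_h$. Elsewhere, the conditional mean of $|\phi'(h)-\xi|$ is at most $C(1+\Phi_x(h))\le C'(\Phi_x(h)-\Phi_x(f^*))$. Therefore $P|\phi'(h)-\xi|\le C\sqrt{\mathcal E(h)}$, and the lemma follows. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2. For the lower bound, put
$$\bar a=\min\{1,B^2/T\},\qquad\bar v=\min\{1,D(T)/m\}.$$

In each construction, $P_X$ is uniform on $N$ points as in the definition of $V$, and $u_\sigma$ interpolates the sign vector $\sigma$. To obtain a small prescribed value $f^*(x)=s$, give $y_+$ the conditional probability
$$p(s)=\frac{\phi'(s,y_-)}{\phi'(s,y_-)-\phi'(s,y_+)}$$
and $y_-$ the remainder. Near zero, $p$ is Lipschitz and bounded away from zero and one. The resulting distributions are noisy.

**Step 1: every estimator has worst-case risk at least $c\min\{\bar a,\bar v\}$.** Take $N=\min\{m,V(T)\}$ and $f^*=\delta u_\sigma$, with $\delta^2$ a small multiple of $\min\{\bar a,\bar v\}$. Then $\|f^*\|_1\le\delta\sqrt T\le B$. Changing one sign changes the law of the sample by at most $Cm\delta^2/N\le1/2$ in Kullback–Leibler divergence. A wrong sign at one point costs at least $c\delta^2/N$ in excess risk. Assouad's lemma gives the bound.

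At the iteration specified in the theorem we have $\bar a\asymp\bar v$, so this also proves the minimax assertion.

**Step 2: if $\bar a$ is a small fraction of $\bar v$, the risk of RBoosting is at least $c\bar v$.** Take the same $N$, let $f^*=0$, and let $\psi_i$ be the indicator of $x_i$. Apply Lemma 5 with $h=0$. Then apply Theorem 1(a) to the interpolant of $\delta u$, whose norm is at most $\delta\sqrt T$. With $\delta$ a small multiple of $\sqrt{\bar v}$,
$$\mathbf E[Q_m(0)-Q_m(f_k)]\ge c\delta\sqrt{\bar v}-C\delta^2-C/T\ge c'\bar v.$$

Write $w=w_{f_k}$. Use convexity where $|f_k|\le1$, and $\phi\ge0$ elsewhere. This gives
$$Q_m(0)-Q_m(f_k)\le\phi_0Pw^2+\sum_i\big(|P_m\xi\psi_i|+\phi_0|(P_m-P)\psi_i|\big)w(x_i).$$
Each bracket has second moment at most $C/(mN)$. By Cauchy–Schwarz,
$$c'\bar v\le\phi_0\mathbf EPw^2+C\sqrt{\bar v\,\mathbf EPw^2}.$$
Hence $\mathbf EPw^2\ge c\bar v$, and (16) completes the step.

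**Step 3: if $\bar v\le\eta\bar a$ for a small constant $\eta$, the risk of RBoosting is at least $c\bar a$.** Take $N=V(T/\eta)$, $\delta^2=\eta\bar a$ and $f^*=\delta u_\sigma$. Again $\|f^*\|_1\le B$. By (8) and (17), on $\Omega$,
$$\mu\|f_k\|_1^2/(2T)\le Q_m(0)-Q_m(f^*)+Z(\bar v).$$
Thus $\mathbf E[1_\Omega\|f_k\|_1^2]\le CT\delta^2$. For every $\sigma$, with probability at least $1/2$, the function $\pi f_k/\delta$ therefore belongs to
$$G=\{\pi f/\delta:\|f\|_1\le C_2\delta\sqrt T\},$$
where $C_2$ does not depend on $\eta$ or $\sigma$.

By Lemma 1, $G$ has a $1/4$-cover in $L^2(P_X)$ of size $\exp(CD(T))\le\exp(C\eta^{\theta_1}N)$. A sign vector within distance $1/2$ of a center agrees with its signs in three quarters of the coordinates. By Hoeffding's inequality, at most a fraction $e^{-N/8}$ of sign vectors do so. For small $\eta$, some $\sigma$ is therefore at distance at least $1/4$ from $G$. For this $\sigma$, the risk is at least $c\delta^2$ by (16).

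When neither Step 2 nor Step 3 applies, $\bar a\asymp\bar v$ and Step 1 suffices. ∎

## VIII. Proof of Theorem 4

For a fixed distribution, an estimator could in principle fit noise at the sample points and remain accurate elsewhere. The next lemma limits this possibility. Put $\tau=1-\theta_1/3$.

**Lemma 6.** For $0<\eta<1$, simultaneously for all $f\in\mathcal F$,
$$P_m(w_f>\eta)\le4P(w_f>\eta/2)+C_\eta\big(D(B_f^2)/m\big)^\tau+Z(1/m).$$

*Proof.* Fix $R=2^j$, $j\ge0$, with $D(R^2)\le m$. Consider the event that some $f$ with $\|f\|_1\le R$ satisfies
$$P_m(w_f>\eta)>4P(w_f>\eta/2)+x.$$
Given such an $f$, Markov's inequality shows that a second sample satisfies $P_m'(w_f>\eta/2)\le2P(w_f>\eta/2)$ with probability at least $1/2$.

Subtracting $f^*$ and truncating to $[-1,1]$ do not increase $\operatorname{fat}$. By (RV2), the functions $w_f$ on the $2m$ points have a uniform $\eta/5$-cover of size at most $\exp(C_\eta m(D(R^2)/m)^\tau)$.

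Take the indices at which the approximant of $w_f$ exceeds $3\eta/4$. Let $n_1$ and $n_2$ count these indices in the two samples. Then $n_1-2n_2>mx$. For a fixed index set and independent random swaps between the samples, this has probability at most $e^{-mx/3}$, because $e^{1/3}+e^{-2/3}<2$.

Hence, for $x=3(C_\eta+1)(D(R^2)/m)^\tau+y$ with $y\ge0$, the original event has probability at most $2\exp(-D(R^2)-my/3)$. For this $x$, the event is empty if $D(R^2)>m$. Sum over $j$, using Assumption 1, and integrate over $y$. ∎

*Proof of Theorem 4.* Write $f=f_k$. Choose $h$ with $\mathcal E(h)+(B_h^2/T)^\kappa\le2a$, and note that $1/T\le a$.

**Step 1: upper bounds.** Add (2) and (17), with $\eta$ small, and take expectations on $\Omega$. Since $Q_m(h)-Q_m(f^*)\ge-C$, the complement of $\Omega$ costs at most $C/m$. We obtain
$$\mathbf E\,\mathcal E(\pi f)+\mathbf E[1_\Omega B_f^2/T]\le C(a+v).\tag{18}$$
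Inserting (18) into (17) gives the upper bound on $Q(f^*)-\mathbf EQ_m(f)$.

For the lower bounds we may assume that $a$ is at most a sufficiently small multiple of $v$, since otherwise they follow from (2) and $\mathcal E\ge0$ by enlarging $C$. In particular, $T$ is large, $B_h^2/T\le2a$, and
$$1/m\le CvT^{-\theta_1}\le Cv^{1+\theta_1}.\tag{19}$$

**Step 2: the training error.** Take the functions (4) at $t=T$, and let $u$ be as in Lemma 5. For $h'=h+\delta u$ we have $B_{h'}^2/T\le C(a+\delta^2)$. By (3) and Lemma 5,
$$Q(f^*)-\mathbf EQ_m(f)\ge c\delta\sqrt v-C\delta^2-Ca-C/m.$$
Let $\delta$ be a small multiple of $\sqrt v$. By (19), for small $c_1$ we get
$$Q(f^*)-\mathbf EQ_m(f)\ge c_2v\tag{20}$$
with a constant $c_2>0$.

**Step 3: the test error.** By (16), $Q_m(f^*)-Q_m(f)\le(P-P_m)\ell_f$. Fix $p\in(1,1/\theta_2)$, let $\lambda>1$, and put $t=\lambda^pT$. By (5) and Assumption 1,
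$$(P-P_m)\ell_f\le C\lambda\big(Pw_f^2+P_mw_f^2+\|f\|_1^2/t\big)+Z(\lambda^{p\theta_2-1}v).\tag{21}$$

Split $w_f^2\le\min\{w_f,1/\lambda\}^2+1_{\{w_f>1/\lambda\}}$. Apply (6) with $b=1/\lambda$ to the first part. Apply Lemma 6 and Markov's inequality to the second. This gives
$$P_mw_f^2\le(2+16\lambda^2)Pw_f^2+\frac{2\|f\|_1^2}t+C_\lambda\Big(\frac{D(B_f^2)}m\Big)^\tau+Z\Big(\lambda^{p\theta_2-2}v+\frac1m\Big).\tag{22}$$

By Assumption 1, $D(s)\le CD(T)\big((s/T)^{\theta_1}+s/T\big)$ for $s\ge1$. Hence (18) and Jensen's inequality give
$$\mathbf E\big[1_\Omega(D(B_f^2)/m)^\tau\big]\le Cv^{(1+\theta_1)\tau}\le Cv^{1+\theta_1/3}.$$
Substitute (22) into (21) and take expectations on $\Omega$. Using (18)–(20), we find
$$c_2v\le C_\lambda\,\mathbf EPw_f^2+C\big(\lambda^{1-p}+\lambda^{p\theta_2-1}\big)v+C_\lambda v^{1+\theta_1/3}.$$
Both exponents of $\lambda$ are negative. Choose $\lambda$ so that the middle term is at most $c_2v/3$, and then $c_1$ so that the last term is at most $c_2v/3$. Thus $\mathbf EPw_f^2\ge cv$, and (16) finishes the proof. ∎

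*Proof of Corollary 2.* Here $a\asymp T^{-r}$. Theorem 4 gives the upper bound. It also gives the lower bound when $v\ge C_3T^{-r}$, for a large constant $C_3$. Otherwise, the definition of order gives, for every $\lambda\ge1$,
$$\mathcal E(\pi f_k)\ge c(\lambda T)^{-r}-B_{f_k}^2/(\lambda T).$$
Taking expectations on $\Omega$ and using (18), we get $\mathbf E\,\mathcal E(\pi f_k)\ge(c\lambda^{-r}-C\lambda^{-1})T^{-r}$. Since $r<1$, the coefficient is positive for a large constant $\lambda$. ∎

## IX. Conclusion and further discussions

For dictionaries of regular growth, the degrees of freedom of boosting at effective time $T$ are of the order of the $\gamma$-VC dimension at $\gamma=T^{-1/2}$. This quantifies resistance to overfitting: the estimation error grows like $T^{1/2}/m$ for stumps and like $T^{d/(d+1)}/m$ for halfspaces. Shrinkage and re-scaling affect its order only through $T$. For RBoosting we have also determined the bias, and hence the whole curve.

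We close with two remarks.

**Remark 1.** Lin, Wang and Xu [16] asked how to select the shrinkage degree. Among the schedules (1), Theorem 3 shows that the order of the worst-case risk depends only on the current value $\alpha=\alpha_k$. It is $\min\{1,\alpha B^2+D(1/\alpha)/m\}$, so the best value balances these two terms. With $\alpha_j=\max\{3/(j+3),\alpha\}$, RBoosting reaches this risk after about $3/\alpha$ iterations and keeps it, up to constants, however long it runs.

**Remark 2.** The results concern the convex risk of the truncated estimator, with exact selection of $\{\pm1\}$-valued weak learners and a bounded Bayes predictor. They give no lower bound on the misclassification error, which may resist overfitting for longer. For ordinary boosting we have determined the rising part of the curve, but not the best exponent $\kappa$ for its descending part. For trees, we have identified $D$ only up to a logarithmic factor.
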